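# RANKING PRESERVATION UNDER GRID DISCRETIZATION VIA JENSEN'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sequential experimental design, experiments can be scored by the expected posterior entropy of an optimal mechanism parameter. Restricting that parameter to a grid makes the score easier to compute, but may reorder the experiments. Anonymous (2027, Proposition 1) gives a mesh size below which strict rankings survive. We prove this result under the same hypotheses, with the same constant, and in every dimension. The argument is one chain of four inequalities on a single grid cell, and the only theorem it uses is Jensen's inequality. It needs no auxiliary density, relative entropy, Taylor expansion, or variance bound. Two examples show that the constant cannot be improved in dimension one and that exact ties need not survive.

## 1 INTRODUCTION

Discretization is a common way to make an information-based design criterion computable. For example, a seller learning the best reserve price can track which of finitely many prices is best. This is useful only if the discrete and continuous criteria prefer the same experiments.

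Anonymous (2027), which we call the source paper, proves such a guarantee for Lipschitz posteriors bounded away from zero. Its proof builds a histogram density and identifies the discretization error with a Kullback–Leibler (KL) divergence. It then expands the integrand around each cell average, cancels the linear term, and replaces the cell average by the midpoint value through a least-squares argument.

We show that these steps can all be omitted. Let $X$ be the posterior density at a uniformly random point of a cell, and let $c$ be the density at the midpoint. The idea is to add to the concave function $\eta(x)=-x\log x$ a parabola centered at $c$, steep enough that the sum $\psi$ is convex. Then

$$
\mathbb E\,\eta(X)\le \eta(\mathbb EX)\le \psi(\mathbb EX)\le \mathbb E\,\psi(X).
$$

The first two terms give the cell's contributions to the continuous and discrete scores. The two ends differ by a multiple of $\mathbb E(X-c)^2$, which the Lipschitz hypothesis bounds directly.

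This note makes two contributions. **(i) A Simpler Proof**: We derive the full guarantee from this chain (Appendix A.1). **(ii) Limits of the Statement**: We show that its constant is optimal in dimension one and that tied experiments must be excluded (Appendix A.2). The proof does not depend on (ii).

## 2 RELATED WORK

**Entropy under Quantization** The limiting relation between discrete and differential entropy goes back to Rényi (1959). Kostina (2017) writes the error at a fixed mesh size as a KL divergence and bounds it for regular densities. Pichler et al. (2020) obtain an error of order $h\log(1/h)$ at mesh size $h$ for Lipschitz densities that may vanish. Cont and Heidari (2026, Lemma 5.4) obtain a second-order bound in terms of Fisher information, using the sharp logarithmic Sobolev inequality on an interval. The estimate we prove is the source paper's, and we keep its computation of a cube's second moment and its final comparison of scores. We replace the rest of its argument.

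**Reverse Forms of Jensen's Inequality** A bound on the second derivative controls the gap in Jensen's inequality by a multiple of the variance. This is due to Hölder (1889), and Liao and Berg (2017) give a refinement. Adding a quadratic and applying Jensen's inequality again is a classical way to prove it (Steele, 2004, Chapter 6), and we borrow that device. Our adjustment is to center the quadratic at the midpoint value of the density, so that no variance has to be formed or estimated.

## 3 PROBLEM FORMULATION

We use the setting of the source paper. Logarithms are natural and distances are Euclidean. The past data $\mathcal D_{t-1}$ are fixed and omitted from the notation.

**Mechanism Parameters and Their Surrogates** A compact box $\mathcal Z\subset\mathbb R^d$ is partitioned into cubes $\mathcal Z_1^h,\dots,\mathcal Z_I^h$ of side $h$, with midpoints $\tilde{\boldsymbol z}_1,\dots,\tilde{\boldsymbol z}_I$. Its volume is $A_h=Ih^d$. An uncertain behavioral model and parameter $(\phi,\boldsymbol\theta)$ determine an objective $f(\cdot,\phi,\boldsymbol\theta)$. Its maximizer over $\mathcal Z$ is $\boldsymbol z^*$, and its maximizer over the midpoints is $\tilde{\boldsymbol z}^*$.

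**Scores of Experiments** An experiment $\boldsymbol e$ from a finite set $\mathcal E$ produces an outcome $\boldsymbol y$. Its exact and surrogate scores are

$$
\mathcal S(\boldsymbol e)=\mathbb E_{\boldsymbol y\mid\boldsymbol e}\,H\big(p(\boldsymbol z^*\mid\boldsymbol e,\boldsymbol y)\big),
\qquad
\tilde{\mathcal S}(\boldsymbol e)=\mathbb E_{\boldsymbol y\mid\boldsymbol e}\,H\big(p(\tilde{\boldsymbol z}^*\mid\boldsymbol e,\boldsymbol y)\big)+d\log h .
$$

Here $H$ is differential entropy in the first formula and discrete entropy in the second. Let $\Delta>0$ be the smallest nonzero value of $|\mathcal S(\boldsymbol e)-\mathcal S(\boldsymbol e')|$. If there is none, there is no strict exact ranking to preserve.

## 4 THE RANKING GUARANTEE

Each hypothesis below has one role. The first identifies the law of $\tilde{\boldsymbol z}^*$, the second makes $\psi$ convex, and the third bounds the added parabola. The complete proof is in Appendix A.1.

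**Proposition 1** (Anonymous, 2027). *Assume that:*

1. *$\boldsymbol z^*$ is unique, and $\tilde{\boldsymbol z}^*=\tilde{\boldsymbol z}_i$ whenever $\boldsymbol z^*\in\mathcal Z_i^h$;*
2. *every posterior density $p(\boldsymbol z^*\mid\boldsymbol e,\boldsymbol y)$ is at least $m>0$ on $\mathcal Z$;*
3. *every such density is $G$-Lipschitz on $\mathcal Z$.*

*If $h<\sqrt{24m\Delta/(dG^2A_h)}$, then for all $\boldsymbol e,\boldsymbol e'\in\mathcal E$ with $\mathcal S(\boldsymbol e)\ne\mathcal S(\boldsymbol e')$,*

$$
\mathcal S(\boldsymbol e)<\mathcal S(\boldsymbol e')
\quad\Longleftrightarrow\quad
\tilde{\mathcal S}(\boldsymbol e)<\tilde{\mathcal S}(\boldsymbol e'). \tag{1}
$$

The source paper states its conclusion in words, as preservation of strict pairwise rankings, and its proof establishes the forward implication in (1). That implication is unaffected by the restriction $\mathcal S(\boldsymbol e)\ne\mathcal S(\boldsymbol e')$. The backward implication is false without the restriction (Appendix A.2).

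## 5 COMPARISON WITH OTHER PROOFS

**Comparison Methods** The source paper's proof is the only earlier proof of Proposition 1 that we know. We also consider two routes that can be assembled from the work in Section 2.

- **Variance route**: Prove Hölder's bound $\eta(\mathbb EX)-\mathbb E\eta(X)\le\operatorname{Var}(X)/(2m)$, and then use $\operatorname{Var}(X)\le\mathbb E(X-c)^2$.
- **Log-Sobolev route**: Insert the Fisher information bound $\int\|\nabla p\|^2/p\le G^2A_h/m$ into the estimate of Cont and Heidari (2026). This replaces the factor $d/24$ in the error by $1/(2\pi^2)$. The result is stronger for $d\ge2$ but misses the stated threshold for $d=1$.

**Comparison Results** Table 1 lists the steps in which the routes differ. Our proof replaces them by two applications of Jensen's inequality and the fact that a square is nonnegative. It simplifies the derivation and leaves the estimate unchanged.

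Table 1: Steps required by each route. Equation numbers refer to the source paper.

| Step | Source paper | Variance | Log-Sobolev | This note |
|---|---|---|---|---|
| Histogram density and KL identity | (18)–(30) | no | yes | no |
| Bound on the error by a variance | (31)–(37) | yes | no | no |
| Passage from mean to midpoint value | (38) | yes | no | no |
| Sharp functional inequality and tensorization | no | no | yes | no |

## 6 CONCLUSION

The ranking guarantee follows from applying Jensen's inequality to the entropy integrand and to one convex function lying above it. Its constant is optimal in dimension one. One further question is whether an equally elementary argument can give an error bound without the factor $d$, as the log-Sobolev route does.

## AI USE STATEMENT

This note was written by an AI model. Its arguments have not been machine-checked.

## REPRODUCIBILITY STATEMENT

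Sections 3 and 4 state all assumptions, and Appendix A contains all proofs. No proof relies on numerical computation or on a result from the references.

## A THEORETICAL ANALYSIS

### A.1 Proof of Proposition 1

We first compare the two entropies on one cell and then sum over cells. Put $\varepsilon=dG^2A_hh^2/(24m)$, so that the condition on $h$ reads $\varepsilon<\Delta$.

**One cell.** Fix $\boldsymbol e$ and $\boldsymbol y$. Let $p$ be the posterior density of $\boldsymbol z^*$, and let $\pi_i=\int_{\mathcal Z_i^h}p$. Take $\boldsymbol U$ uniform on $\mathcal Z_i^h$, and set $X=p(\boldsymbol U)$ and $c=p(\tilde{\boldsymbol z}_i)$. Each coordinate of $\boldsymbol U-\tilde{\boldsymbol z}_i$ is uniform on $[-h/2,h/2]$, so

$$
\mathbb E(X-c)^2\le G^2\,\mathbb E\|\boldsymbol U-\tilde{\boldsymbol z}_i\|^2=\frac{dG^2h^2}{12}. \tag{2}
$$

Define

$$
\eta(x)=-x\log x,\qquad \psi(x)=\eta(x)+\frac{(x-c)^2}{2m}.
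$$

The variable $X$ is bounded and takes values in $[m,\infty)$. On that interval, $\eta''=-1/x<0$ and $\psi''=1/m-1/x\ge0$. Hence

$$
\mathbb E\,\eta(X)\;\le\;\eta(\mathbb EX)\;\le\;\psi(\mathbb EX)\;\le\;\mathbb E\,\psi(X)\;\le\;\mathbb E\,\eta(X)+\frac{dG^2h^2}{24m}. \tag{3}
$$

The four steps are Jensen's inequality for $\eta$, the bound $\eta\le\psi$, Jensen's inequality for $\psi$, and (2).

**All cells.** Since $\mathbb EX=\pi_i/h^d$,

$$
h^d\,\mathbb E\,\eta(X)=-\int_{\mathcal Z_i^h}p\log p,
\qquad
h^d\,\eta(\mathbb EX)=-\pi_i\log\pi_i+\pi_i\,d\log h .
$$

Multiplying (3) by $h^d$ and summing over the $I$ cells therefore gives

$$
H(p)\le H(\pi)+d\log h\le H(p)+\varepsilon .
$$

By hypothesis 1, $\pi=(\pi_i)$ is the posterior law of $\tilde{\boldsymbol z}^*$. All terms are bounded in $\boldsymbol y$ because $0\le H(\pi)\le\log I$, and averaging over $\boldsymbol y$ yields $\mathcal S\le\tilde{\mathcal S}\le\mathcal S+\varepsilon$ on $\mathcal E$. Thus $\mathcal S(\boldsymbol e)<\mathcal S(\boldsymbol e')$ implies

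$$
\tilde{\mathcal S}(\boldsymbol e)\le\mathcal S(\boldsymbol e)+\varepsilon<\mathcal S(\boldsymbol e)+\Delta\le\mathcal S(\boldsymbol e')\le\tilde{\mathcal S}(\boldsymbol e').
$$

Exchanging $\boldsymbol e$ and $\boldsymbol e'$ covers the case $\mathcal S(\boldsymbol e)>\mathcal S(\boldsymbol e')$, which proves (1). ∎

### A.2 Discussion of the Constant and of Ties in Proposition 1

Both examples use $\mathcal Z=[0,1]$ with cells $[0,\frac12)$ and $[\frac12,1]$, so $d=A_h=1$ and $h=\frac12$. Take one behavioral model with $\theta$ uniform on $[0,1]$ and objective $-(z-\theta)^2$. Then $z^*=\theta$, and hypothesis 1 holds if the right midpoint is chosen when $\theta=\frac12$.

A continuous function $u:[0,1]\to[-\frac12,\frac12]$ with integral zero defines an experiment that returns $y\in\{-1,1\}$ with probability $(1+yu(\theta))/2$. Each outcome has marginal probability $\frac12$, and the posterior density is $1+yu$. Let

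$$
F(x)=-\frac{\eta(1+x)+\eta(1-x)}2=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)} .
$$

If $\bar u$ is the average of $u$ on the right cell, its average on the left cell is $-\bar u$. The scores are therefore $\mathcal S=-\int_0^1F(u(z))\,dz$ and $\tilde{\mathcal S}=-F(\bar u)$.

Let $s(a)$ be the average of $F$ over $[-a/4,a/4]$. This is a power series in $a$ with nonnegative coefficients, and $s(a)=a^2/96+O(a^4)$. For $0<a\le1$, we obtain the experiments in Table 2. In the last three rows, $u(\theta)$ is uniform on a symmetric interval, which gives the value of $\mathcal S$.

Table 2: Four experiments and their scores.

| Experiment | $u(z)$ | $\mathcal S$ | $\tilde{\mathcal S}$ |
|---|---|---|---|
| $\boldsymbol e_0$ | $0$ | $0$ | $0$ |
| $\boldsymbol e_1$ | $a(\lvert z-\frac12\rvert-\frac14)$ | $-s(a)$ | $0$ |
| $\boldsymbol e_2$ | $\frac a2(z-\frac12)$ | $-s(a)$ | $-F(a/8)$ |
| $\boldsymbol e_3$ | $a(z-\frac12)$ | $-s(2a)$ | $-F(a/4)$ |

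**The constant 24 is optimal for $d=1$.** Take $\mathcal E=\{\boldsymbol e_0,\boldsymbol e_1\}$, with $G=a$, $m=1-a/4$, and $\Delta=s(a)$. If 24 were replaced by some $C>24$, the mesh condition would read

$$
\frac14<\frac{C(1-a/4)\,s(a)}{a^2}.
$$

The right side tends to $C/96>\frac14$ as $a\to0$, so the condition would hold for small $a$. Yet $\mathcal S(\boldsymbol e_1)<\mathcal S(\boldsymbol e_0)$, while the surrogate scores are equal.

**Exact ties can be broken.** Take $a=1$ and $\mathcal E=\{\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_3\}$, with $G=1$ and $m=\frac12$. Then

$$
\Delta=s(2)-s(1)\ge\frac{4-1}{96}=\frac1{32}>\frac1{48}=\varepsilon,
$$

so all hypotheses of Proposition 1 hold. However, $\tilde{\mathcal S}(\boldsymbol e_2)<\tilde{\mathcal S}(\boldsymbol e_1)$ while $\mathcal S(\boldsymbol e_2)=\mathcal S(\boldsymbol e_1)$. The equivalence (1) therefore cannot be extended to tied pairs.
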